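# THE SIZE OF WEIGHTS IN SYMMETRIC LEXICOGRAPHIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin's symmetric duality for linear lexicographic problems is proved by means of weights that serve all right-hand sides at once. We determine how large such weights must be, and show that the duality itself needs much smaller ones. The positive parameters realizing the duality, when they exist, form a product of two open polyhedra. For a possibly inconsistent linear program with $m$ ranked equations, at most $3m$ nonnegative variables and entries $0,\pm1$, the duality requires parameters of worst-case size $m^{(1/2+o(1))m}$. Weights valid for all right-hand sides have worst-case size $m^{(1/4+o(1))m^2}$. For square systems with independent standard Gaussian data, with probability tending to one, the first size is at most $m^7$ and the second is $\exp(m^2/2+O(m\ln m))$.

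**Keywords:** Linear lexicographic problems, Symmetric duality, Improper problems, Exact penalties, Lower bounds.

## 1. INTRODUCTION

In Eremin's scheme [1], the weights $R$ of the primal criteria enter the right-hand side of the dual problem, and the weights $r$ of the dual criteria enter that of the primal. The proof in [1] breaks this circle by choosing $R$ independently of the primal right-hand side, and $r$ independently of the dual one. We call such weights *universal*. The theorems of [1] assert that suitable parameters exist, without describing their range or size.

Sherali [2] characterized the weights that scalarize a single linear lexicographic problem. Hajieghrary et al. [3] treat a single convex problem, and observe experimentally that weights fitted to one instance soon fail on others. Sugishita and Carvalho [4, Section 3.3] give explicit universal weights, which form a geometric progression with ratio controlled by the minors of the constraint matrix. We know of no earlier lower bound for universal weights that goes beyond the size of a single minor of the data.

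Section 2 describes the whole range of positive parameters. Sections 3 and 4 concern the application considered in [1], improper (that is, possibly unsolvable) linear programs, in the case of $m$ equations ranked by importance. The table gives the natural logarithm of the least possible largest parameter.

| Data | Symmetric duality | Universal weights |
|---|---|---|
| Entries $0,\pm1$, at most $3m$ variables, worst case | $(\frac12+o(1))\,m\ln m$ | $(\frac14+o(1))\,m^2\ln m$ |
| Standard Gaussian, $m$ variables, with probability $1-o(1)$ | at most $7\ln m$ | $\frac12m^2+O(m\ln m)$ |

In the first row, a geometric progression as in [4] gives the upper bound $(\frac12+o(1))m^2\ln m$ for universal weights. Thus that exponent can be halved and cannot be reduced further. The second row shows that a quadratic number of digits is also the typical requirement.

Throughout, criteria are listed from the most important to the least important. We write $\operatorname{Arg}$ for the optimal set and $[m]$ for $\{1,\dots,m\}$.

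## 2. THE RANGE OF PARAMETERS IN SYMMETRIC DUALITY

Let $A$ be an $m\times n$ matrix with rows $a_j$ and columns $h_i$. Put $C=[c_1,\dots,c_k]$, $B=[b_1,\dots,b_l]$ and

$$M(r)=\{x\ge0\mid Ax\le b_0+Br\},\qquad M^*(R)=\{u\ge0\mid A^Tu\ge c_0+CR\}.$$

The lexicographic problems of [1] are

$$L_{lex}:\ \operatorname{lexmax}\{[(c_1,x),\dots,(c_k,x),(c_0,x)]\mid x\in M(r)\},\tag{1}$$

$$L^\otimes_{lex}:\ \operatorname{lexmin}\{[(b_1,u),\dots,(b_l,u),(b_0,u)]\mid u\in M^*(R)\}.\tag{2}$$

Their scalarizations are the mutually dual linear programs

$$L_{scal}:\ \max\{(c_0+CR,x)\mid x\in M(r)\},\qquad L^*_{scal}:\ \min\{(b_0+Br,u)\mid u\in M^*(R)\}.$$

Denote by $W$ the set of pairs $r>0$, $R>0$ that realize the scheme, meaning that

$$\operatorname{Arg}L_{lex}=\operatorname{Arg}L_{scal}\ne\emptyset,\qquad \operatorname{Arg}L^\otimes_{lex}=\operatorname{Arg}L^*_{scal}\ne\emptyset.\tag{3}$$

We use the solvability conditions in the following form:

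$$[(c_1,g),\dots,(c_k,g),(c_0,g)]\le_{lex}0\quad\text{whenever } g\ge0,\ Ag\le0,\tag{4}$$

$$[(b_1,v),\dots,(b_l,v),(b_0,v)]\ge_{lex}0\quad\text{whenever } v\ge0,\ A^Tv\ge0.\tag{5}$$

They play the role of conditions (6) and (8) of [1]. The first lemma is essentially Lemmas 2 and 3 of [1]. We include a proof because we need an open set of weights.

**Lemma 1.** *Under (4) there is a nonempty open set $U$ of vectors $R>0$, depending only on $A,C,c_0$, with the following property. If $R\in U$, then $M^*(R)\neq\emptyset$, and the first relation in (3) holds whenever $M(r)\ne\emptyset$. Under (5) there is an analogous set $U^*$ of vectors $r>0$.*

P r o o f. Consider the finitely many cones defined by subsets of the inequalities $g_i\ge0$, $(a_j,g)\le0$, and fix finitely many generators for each. Let $U$ consist of those $R>0$ for which, at every generator $g$, the sign of $(c_0+CR,g)$ equals the lexicographic sign of the vector in (4). This set is open and contains $(t^k,\dots,t)$ for large $t$.

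A feasible point is optimal, in either problem, exactly when no generator of its cone of feasible directions is improving. Hence the two optimal sets coincide. By (4) and Farkas' lemma, $M^*(R)\ne\emptyset$, so $L_{scal}$ is solvable when it is feasible. The dual statement is symmetric. ∎

**Theorem 1.** *The set $W$ is nonempty if and only if (4) and (5) hold. In that case $W=W_1\times W_2$, where each factor is the interior of a convex polyhedron.*

*If moreover the data are integers, and $\Delta\ge1$ bounds the absolute values of all minors of $[A\ b_0\ B]$ and $[A^T\ c_0\ C]$, then $W$ contains a pair with*

$$\|r\|_\infty\le(l+1)\Delta,\qquad\|R\|_\infty\le(k+1)\Delta.\tag{6}$$

P r o o f. A vector violating (4) or (5) improves every feasible point of (1) or (2), respectively. So both conditions are necessary. Assume that they hold, and fix $\bar r\in U^*$ and $\bar R\in U$. Lemma 1 gives $U^*\times U\subset W$.

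Introduce the slack vectors

$$\sigma(x)=(x,\ b_0+Br-Ax),\qquad\sigma^*(u)=(A^Tu-c_0-CR,\ u).$$

For $S\subset[n+m]$, let $W_1(S)$ be the set of $r>0$ such that $\sigma(x)$ has support $S$ for some $x\in M(r)$. Let $W_2(S)$ be the set of $R>0$ such that $\sigma^*(u)$ has support $[n+m]\setminus S$ for some $u\in M^*(R)$.

Suppose that both scalar problems are feasible. By strict complementarity [5], there is exactly one set $S=S(r,R)$ with $r\in W_1(S)$ and $R\in W_2(S)$. The primal optimal set consists of the feasible $x$ with $\operatorname{supp}\sigma(x)\subset S$, and $S$ is the largest support occurring on it. Thus, for fixed $r$, the primal optimal set and $S(r,R)$ determine each other. The same holds for the dual optimal set when $R$ is fixed. By the choice of $\bar r$ and $\bar R$, relation (3) is therefore equivalent to

$$S(r,\bar R)=S(r,R)=S(\bar r,R).\tag{7}$$

Put $\bar S=S(\bar r,\bar R)$. If (7) holds with common value $S$, then $\bar R\in W_2(S)$ and $\bar r\in W_1(S)$, whence $S=\bar S$. Conversely, if $r\in W_1(\bar S)$ and $R\in W_2(\bar S)$, all three sets in (7) equal $\bar S$. Hence $W=W_1\times W_2$ with $W_i=W_i(\bar S)$.

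Now let $Q$ be the cone of triples $(u,R,R_0)\ge0$ for which $(A^Tu-R_0c_0-CR,\ u)$ is nonnegative and vanishes on $\bar S$. Since $W_2\ne\emptyset$, the relative interior of $Q$ is obtained by making all the remaining inequalities strict. The projection $Q'$ of $Q$ to the coordinates $(R,R_0)$ therefore has relative interior

$$\{R_0(R,1)\mid R\in W_2,\ R_0>0\}.$$

As $W_2\supset U$, the polyhedral cone $Q'$ has dimension $k+1$. So $W_2$ is the interior of a polyhedron.

For integer data, Cramer's rule shows that the pointed cone $Q$ is generated by integer vectors with entries in $[0,\Delta]$. Choose $k+1$ generators with linearly independent projections. The sum of these projections is an interior point of $Q'$, with integer entries between $1$ and $(k+1)\Delta$. Dividing by its last entry gives the required $R$. The factor $W_1$ is treated in the same way. ∎

R e m a r k. The product structure of a region with a fixed optimal partition is known in parametric programming [6]. The point of Theorem 1 is that all of $W$ is one such region. The theorem also shows that the additional assumption (11) of [1], that $Br_0>0$ for some $r_0>0$, is unnecessary.

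## 3. SHARP BOUNDS FOR IMPROPER LINEAR PROGRAMMING PROBLEMS

Consider the problems

$$\max\{(c,x)\mid Ax=b,\ x\ge0\},\qquad\min\{(b,u)\mid A^Tu\ge c\},$$

with no assumption of consistency. From now on $b_j$ and $c_i$ denote components of $b$ and $c$. The residuals are $f_j(x)=|(a_j,x)-b_j|$ and $\varphi_i(u)=(c_i-(h_i,u))^+$. Treating each equation as a block of two inequalities, the construction of [1, Section 3] gives

$$P:\ \max\Big\{(c,x)-\sum_jR_jf_j(x)\ \Big|\ 0\le x\le r\Big\},$$

$$P^\#:\ \min\Big\{(b,u)+\sum_ir_i\varphi_i(u)\ \Big|\ -R\le u\le R\Big\}.$$

Over the same boxes, $P_{lex}$ maximizes $[-f_1,\dots,-f_m,(c,x)]$ lexicographically, and $P^\#_{lex}$ minimizes $[\varphi_1,\dots,\varphi_n,(b,u)]$.

These problems are a case of (1), (2). Take variables $x,\tau\ge0$, criteria $-\tau_1,\dots,-\tau_m,(c,x)$ and constraints

$$Ax-\tau\le b,\qquad-Ax-\tau\le-b,\qquad x\le r.\tag{8}$$

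The dual variables $u',u'',\eta\ge0$ satisfy $A^T(u'-u'')+\eta\ge c$ and $u'+u''\le R$. For positive parameters, all lexicographic and scalar optima have $\tau_j=f_j(x)$ and $\eta_i=\varphi_i(u'-u'')$. Thus (3) becomes

$$\operatorname{Arg}P=\operatorname{Arg}P_{lex},\qquad\operatorname{Arg}P^\#=\operatorname{Arg}P^\#_{lex}.$$

Conditions (4) and (5) always hold here.

A vector $R>0$ is *universal* for $(A,c)$ if $\operatorname{Arg}P=\operatorname{Arg}P_{lex}$ for all $b$ and all $r\ge0$. We compare the quantities

$$\rho(A,b,c)=\inf\{\|(r,R)\|_\infty\mid(r,R)\in W\},\qquad\omega(A,c)=\inf\{\|R\|_\infty\mid R\text{ is universal}\}.$$

Put $a_{m+1}=c$, $R_{m+1}=1$ and $V_j=\{g\mid(a_s,g)=0\text{ for all }s<j\}$. An *elementary vector* of a subspace is a nonzero vector in it with minimal support. Every vector $d$ of a subspace is a sum of elementary vectors *conforming* to $d$: their nonzero entries have the signs of the corresponding entries of $d$ [7].

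**Lemma 2.** *For $R>0$ the following statements are equivalent.*

(i) *$R$ is universal.*

(ii) *For some fixed $r>0$, the equality $\operatorname{Arg}P=\operatorname{Arg}P_{lex}$ holds for all $b$.*

(iii) *For every $j\in[m]$ and every elementary vector $g$ of $V_j$ with $(a_j,g)\ne0$,*

$$R_j|(a_j,g)|>\sum_{s=j+1}^{m+1}R_s|(a_s,g)|.\tag{9}$$

P r o o f. Clearly (i) implies (ii).

Assume (ii), and take $j$ and $g$ as in (iii), with the sign of $g$ chosen so that $(c,g)\ge0$. For $j<s\le m$ choose $\epsilon_s=\pm1$ with $\epsilon_s(a_s,g)=|(a_s,g)|$, and put $b_s=\epsilon_sT$. For large $T$ we have $-f_s(x)=\epsilon_s(a_s,x)-T$ on the box. Up to constants, the criteria after the $j$-th then form the linear map

$$\Lambda(x)=[\epsilon_{j+1}(a_{j+1},x),\dots,\epsilon_m(a_m,x),(c,x)].$$

In the matrix formed by the first $j$ rows of $A$, the columns indexed by $\operatorname{supp}g$ are independent, because $g$ is elementary and $(a_j,g)\ne0$. Extend them to a column basis $I$. For $i\notin I$, let $d^i\in V_{j+1}$ be the vector supported in $I\cup\{i\}$ with $d^i_i=1$.

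Set $\bar x_i=r_i/2$ for $i\in I$. For $i\notin I$, set $\bar x_i=r_i$ if $\Lambda(d^i)>_{lex}0$ and $\bar x_i=0$ otherwise. Put $b_s=(a_s,\bar x)$ for $s\le j$. Every $x$ in the box that satisfies the first $j$ equations has

$$\Lambda(x-\bar x)=\sum_{i\notin I}(x_i-\bar x_i)\Lambda(d^i)\le_{lex}0.$$

So $\bar x$ solves $P_{lex}$. For small $\varepsilon>0$ the point $\bar x+\varepsilon g$ is feasible but does not solve $P_{lex}$, since it violates equation $j$. By (ii), its objective value in $P$ is strictly smaller than that of $\bar x$. This is (9).

Finally assume (iii), and fix $b$ and $r\ge0$. Let $X_0$ be the box, and let $X_j$ be the set of minimizers of $f_j$ on $X_{j-1}$. Suppose that a solution $x$ of $P$ lies in $X_{j-1}\setminus X_j$, and take $x'\in X_j$. Decompose $x'-x\in V_j$ into conforming elementary vectors. For one of them, $g$, the number $(a_j,g)$ has the sign of $b_j-(a_j,x)\neq0$.

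A small step $\varepsilon g$ from $x$ stays in the box, preserves $f_1,\dots,f_{j-1}$ and decreases $f_j$ by $\varepsilon|(a_j,g)|$. By (9) it increases the objective of $P$, a contradiction. Hence $\operatorname{Arg}P\subset X_m$. On $X_m$ the objective differs from $(c,x)$ by a constant, which proves (i). ∎

**Theorem 2.** *Let $A,b,c$ range over all data with entries in $\{0,\pm1\}$, $m$ equations and at most $3m$ variables. As $m\to\infty$,*

$$\ln\max\rho=\Big(\frac12+o(1)\Big)m\ln m,\qquad\ln\max\omega=\Big(\frac14+o(1)\Big)m^2\ln m.$$

*The second lower bound persists if $\operatorname{Arg}P=\operatorname{Arg}P_{lex}$ is required only for one suitable vector $b$ and at most $m$ suitable vectors $r\ge0$.*

P r o o f. *Upper bounds.* Consider a minor of one of the matrices that Theorem 1 associates with (8). First expand along the unit columns of $B$, and along the unit rows coming from $x\le r$ and from the criteria $-\tau_j$. Whenever both rows of an equation remain, add one to the other. This gives a row with at most one nonzero entry, equal to $-2$, along which we expand as well. What is left is a $0,\pm1$ determinant of order at most $m+1$. By Hadamard's inequality we may take $\Delta=2^m(m+1)^{(m+1)/2}$, and (6) gives the bound on $\rho$.

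An elementary vector of $V_j$ has at most $j$ nonzero entries. By Cramer's rule it can be scaled to an integer vector $g$ with $\|g\|_\infty\le m^{j/2}$. Then $|(a_s,g)|\le m^{j/2+1}$ for all $s$, while $(a_j,g)\ne0$ implies $|(a_j,g)|\ge1$. So the weights

$$R_j=2m^{j/2+1}(R_{j+1}+\dots+R_{m+1})$$

satisfy (9). Their sum is at most $\prod_{j=1}^m3m^{j/2+1}=m^{m^2/4+O(m)}$.

*Lower bounds.* Alon and Vu [8] proved that there are invertible $0,1$ matrices of every order $w$ whose inverses have an entry of absolute value $w^{(1/2+o(1))w}$. Permuting rows and columns and changing signs of columns, we obtain an invertible $0,\pm1$ matrix $H$ of order $w$ with

$$\xi=H^{-1}e_1\ge0,\qquad G:=\xi_1=w^{(1/2+o(1))w},$$

where $e_1$ is the first unit vector.

For $\rho$, take $w=m$, $A=H$, $b=0$, $c=e_1$. For every $r>0$ the only solution of $P_{lex}$ is $0$. For small $\varepsilon>0$ the point $\varepsilon\xi$ is feasible in $P$ and has value $\varepsilon(G-R_1)$. Hence $R_1>G$ throughout $W$.

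For $\omega$, we connect several copies of $H$ in a chain and let all equations of a block draw on the output of the preceding blocks. Put $q=\lfloor\ln m\rfloor$ and $w=\lfloor m/q\rfloor-2$. Split $[qw]$ into consecutive blocks $I_1,\dots,I_q$ of length $w$. The nonnegative variables are

$$\theta;\qquad p_\beta,\ v_\beta\in\mathbb R,\ \ x^\beta\in\mathbb R^w\quad(\beta\in[q]);\qquad y_j,\ z_j\quad(j\in[qw]).$$

Their number is $1+2q+3qw\le3m$. Write $o_0=1-\theta$, $o_\beta=x^\beta_1$ and $z_0=0$. The most important equations are

$$p_\beta+\sum_{j\in I_\beta}y_j=\theta,\qquad v_\beta+\sum_{j\in I_\beta}z_j=o_{\beta-1}\qquad(\beta\in[q]),\tag{10}$$

together with $m-q(w+2)$ equations $0=0$. They are followed, in order of increasing $j$, by

$$(Hx^\beta-v_\beta e_1)_i+y_j+z_{j-1}=0,\qquad j=(\beta-1)w+i,\quad i\in[w].\tag{11.j}$$

The objective is $-z_{qw}$. All coefficients are $0,\pm1$, and the right-hand side is fixed. Let $T_j$ be the weight of (11.j), and put $T_{qw+1}=1$.

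For $j\in I_\beta$ define the vector of upper bounds $r^{(j)}$ as follows. Give sufficiently large bounds to

$$\theta,\quad y_j,\quad z_j,\quad p_\gamma\ (\gamma\ne\beta),\quad v_\gamma,\ x^\gamma\ (\gamma<\beta),$$

and the bound zero to all other variables. In this box, the equations preceding (11.j) hold exactly on the segment $0\le\theta\le1$ given by

$$y_j=\theta,\qquad z_j=G^{\beta-1}(1-\theta),\qquad p_\gamma=\theta\quad(\gamma\ne\beta),$$

$$v_\gamma=G^{\gamma-1}(1-\theta),\qquad x^\gamma=v_\gamma\xi\quad(\gamma<\beta).$$

On the segment, (11.j) has residual $\theta$, the next equation (if there is one) has residual $z_j$, and all other residuals vanish. Thus $\theta=0$ gives the unique solution of $P_{lex}$. The objective of $P$ on the segment is

$$-T_j\theta-T_{j+1}G^{\beta-1}(1-\theta),$$

also when $j=qw$. Equality of the optimal sets at $r^{(j)}$ therefore forces

$$T_j>G^{\beta-1}T_{j+1}\qquad(j\in I_\beta).\tag{12}$$

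Multiplying these $qw\le m$ inequalities, we obtain

$$\ln T_1>\frac{wq(q-1)}2\ln G=\Big(\frac14+o(1)\Big)m^2\ln m.\qquad∎$$

R e m a r k. In this example $b$ does not vary. The lower bound thus applies to independence of $r$ alone, which is the property used in the proof of Theorem 1 of [1].

The example also covers a small number of criteria. Let $1\le k=o(m)$, penalize only the last $k$ equations, and impose the others as constraints. The last $k$ inequalities (12) remain necessary, and they force a weight of at least $m^{(1/2-o(1))km}$. All minors are at most $\Delta=m^{(1/2+o(1))m}$. So for $k+1$ criteria, the exponent $k$ in an upper bound of order $\Delta^k$ for universal weights is asymptotically best possible, although (6) is linear in $\Delta$.

## 4. IMPROPER PROBLEMS WITH RANDOM DATA

We need an estimate for the most unbalanced linear dependence among the rows of Gaussian submatrices. Shmalo [9] found the exact exponential rate of the smallest singular value among the square submatrices of a Gaussian matrix with proportional dimensions. The next lemma is an estimate of the same kind. It concerns two prescribed coordinates and has polynomial accuracy, uniformly in the dimensions.

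**Lemma 3.** *Take $m$ independent standard Gaussian vectors in $\mathbb R^{s+1}$. For each $s$-subset $J\subset[m]$, let $y^J$ be a unit vector orthogonal to the vectors indexed by $J$. Put*

$$K=\max_J|y^J_s/y^J_{s+1}|,\qquad N=\binom ms,\qquad\mu=\min(s,m-s).$$

*If $m$ is large and $N\ge m^5$, then $\Pr(K<N/m^5)=O(1/\mu)$, with an absolute constant.*

P r o o f. Put $t=s+1$; the hypothesis gives $6\le t\le m$. One coordinate of a uniform unit vector in $\mathbb R^\nu$ has density $\gamma_\nu(1-\tau^2)^{(\nu-3)/2}$, where

$$\gamma_\nu=\frac{\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu-1)/2)}.$$

These constants increase, and $\gamma_\nu\gamma_{\nu+1}=(\nu-1)/(2\pi)$. Hence

$$\frac{\nu-2}{2\pi}\le\gamma_\nu^2\le\frac{\nu-1}{2\pi}\qquad(\nu\ge3).\tag{13}$$

In $\mathbb R^t$, the joint density of two coordinates is at most $(t-2)/(2\pi)\le\gamma_t^2$.

Let $\varepsilon=m^3/N\le m^{-2}$ and $\delta=m^{-2}$. Let $F_J$ be the event that $|y_t^J|\le\varepsilon$ and $|y_s^J|\ge\delta$. It implies $K\ge N/m^5$. Up to sign, $y^J$ is uniform on the sphere, so

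$$p:=\Pr(F_J)\ge2\varepsilon\gamma_t(1-t\varepsilon^2)-4\varepsilon\delta\gamma_t^2=2\varepsilon\gamma_t\,(1-O(1/m)).\tag{14}$$

In particular, $Np\ge m^3/2$.

Suppose that $d=|J\setminus J'|\ge2$, and condition on the vectors indexed by $J\cap J'$. Their orthogonal complement has dimension $d+1$. Up to sign, $y^J$ and $y^{J'}$ are independent uniform unit vectors in it. Let $\alpha$ be the length of the projection of the $t$-th coordinate vector onto this complement. Each of the events $|y^J_t|\le\varepsilon$ and $|y^{J'}_t|\le\varepsilon$ then has conditional probability at most $2\varepsilon\gamma_{d+1}/\alpha$.

The variable $\alpha^2$ is distributed as the sum of $d+1$ squared coordinates of a uniform unit vector in $\mathbb R^t$. Hence $\mathbb E\alpha^{-2}=(t-2)/(d-1)$. By (13),

$$\Pr(F_J\cap F_{J'})\le4\varepsilon^2\gamma_{d+1}^2\frac{t-2}{d-1}\le4\varepsilon^2\gamma_t^2\frac d{d-1}\le4\varepsilon^2\gamma_t^2\Big(1+\frac3{d+1}\Big).\tag{15}$$

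By Vandermonde's identity, the average of $1/(d+1)$ over all pairs $J,J'$ is

$$\frac1N\sum_d\frac1{d+1}\binom sd\binom{m-s}d=\frac{m+1}{(s+1)(m-s+1)}\le\frac2\mu.$$

Let $Z$ be the number of events $F_J$ that occur. There are at most $Nm^2$ pairs with $d\le1$, and each contributes at most $p$ to $\mathbb EZ^2$. With (14) and (15), this gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac{m^2}{Np}+\big(1+O(1/m)\big)\Big(1+\frac6\mu\Big)=1+O(1/\mu).$$

Chebyshev's inequality yields $\Pr(Z=0)=O(1/\mu)$. ∎

**Theorem 3.** *Let $n=m$, and let all entries of $A,b,c$ be independent standard Gaussian variables. With probability tending to one as $m\to\infty$:*

(a) *$\ln\omega(A,c)=m^2/2+O(m\ln m)$, with an absolute constant;*

(b) *$W$ contains a pair all of whose components lie in $[1,m^7]$.*

P r o o f. We use the standard fact that the spectral norm of $A$ and the Euclidean norms of $b$ and $c$ are at most $3\sqrt m$ with probability tending to one.

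(a) Put $N_s=\binom ms$. By Stirling's formula, $\ln N_s=m\,\mathcal H(s/m)+O(\ln m)$, where $\mathcal H(\tau)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)$. Since $\int_0^1\mathcal H=1/2$,

$$\sum_{s=1}^m\ln N_s=\frac{m^2}2+O(m\ln m).\tag{16}$$

Almost surely, the elementary vectors of $V_s$ are the nonzero multiples of unit vectors $g^J$, one for each support $J$ of size $s$. These vectors depend only on $a_1,\dots,a_{s-1}$, so $(a_s,g^J)$ is standard Gaussian. By a union bound, with probability at least $1-1/m$ we have $|(a_s,g^J)|\ge1/(m^2N_s)$ for all $s$ and $J$. The weights

$$R_s=4m^{5/2}N_s(R_{s+1}+\dots+R_{m+1})$$

then satisfy (9). Their sum is at most $\prod_s5m^{5/2}N_s$, and (16) gives the upper bound.

For the lower bound, consider the $m$ columns of the matrix with rows $a_1,\dots,a_{s+1}$. Define $y^J$ and $K=K_s$ for them as in Lemma 3. We have

$$y^J_s(a_s,g^J)+y^J_{s+1}(a_{s+1},g^J)=0.$$

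By (9), every universal $R$ satisfies $R_s>K_sR_{s+1}$. Therefore $\omega\ge\prod_sK_s$.

Each ratio $y_s^J/y_{s+1}^J$ has the standard Cauchy distribution. So with probability at least $1-1/m$, all the $K_s$ are at least $m^{-2}$. Call $s$ *exceptional* if $N_s\ge m^5$ and $K_s<N_s/m^5$. When all $K_s\ge m^{-2}$,

$$\ln\omega\ge\sum_s\ln N_s-7m\ln m-\sum_{s\text{ exceptional}}\ln N_s.$$

With $\mu=\min(s,m-s)\ge1$ we have $\ln N_s\le\mu\ln(em/\mu)$. By Lemma 3, the last sum has expectation

$$O\Big(\sum_{\mu=1}^m\ln(em/\mu)\Big)=O(m).$$

By Markov's inequality, it is at most $m\ln m$ with probability $1-O(1/\ln m)$. This proves (a).

(b) We first locate the lexicographic solution by a sign-symmetry argument of the kind used by Wendel [10]. We then construct the parameters.

Fix $J\subset[m]$, and put $s=|J|$ and $t=s+1$. Let $D$ be the submatrix of $A$ with rows $[s]$ and columns $J$. Let $\bar x$ be the solution of the first $s$ equations that is supported in $J$. Almost surely $D$ is invertible and the numbers $\zeta_j=(a_j,\bar x)-b_j$, $j>s$, are nonzero. If $s<m$, let $y\in\mathbb R^m$ be the unit vector supported in $[t]$ and orthogonal to all $h_i$, $i\in J$, with its sign fixed by $y_t\zeta_t>0$. Define the event

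$$E_J:\qquad\bar x_i>0\ \ (i\in J),\qquad(h_i,y)>0\ \ (i\notin J).$$

If $s<m$ and $x$ satisfies the first $s$ equations, then

$$y_t\big((a_t,x)-b_t\big)=y_t\zeta_t+\sum_{i\notin J}(h_i,y)x_i.$$

Hence, on $E_J$, the point $\bar x$ is the unique lexicographic minimizer of $[f_1,\dots,f_m]$ over $x\ge0$. This is evident for $s=m$ too. In particular, the events $E_J$ are disjoint.

Changing the sign of $h_i$ reverses the $i$-th inequality in $E_J$ and preserves the others. So almost surely exactly one of the $2^m$ choices of column signs produces $E_J$. Thus $\Pr(E_J)=2^{-m}$, and almost surely one of the events $E_J$ occurs.

Let $\Omega_J$ be the event that $\|D^{-1}\|>m^{5/2}$ or that $|(h_i,y)|<m^{-2}$ for some $i\notin J$. The reciprocal of the norm of each row of $D^{-1}$ is distributed as the absolute value of a standard Gaussian variable. So is each $|(h_i,y)|$, $i\notin J$. Hence $\Pr(\Omega_J)\le1/m$. Since $\Omega_J$ is invariant under changes of column signs,

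$$\sum_J\Pr(E_J\cap\Omega_J)=\sum_J2^{-m}\Pr(\Omega_J)\le1/m.$$

We may therefore assume that, for some $J$, the event $E_J$ occurs and $\Omega_J$ does not.

Put $u^0_j=\operatorname{sign}\zeta_j$ for $j>s$, and determine $u^0_1,\dots,u^0_s$ from the equations $(h_i,u^0)=c_i$, $i\in J$. If $s=m$, put $\bar u=u^0$. Otherwise put

$$\bar u=u^0+\lambda y,\qquad\lambda=1+m^2\max_i|c_i-(h_i,u^0)|.$$

Then $(h_i,\bar u)=c_i$ for $i\in J$ and $(h_i,\bar u)>c_i$ for $i\notin J$. For $j>s$, the component $\bar u_j$ has the sign of $\zeta_j$, and $|\bar u_j|\ge1$. Define

$$r_i=\bar x_i+1,\qquad R_j=|\bar u_j|+1\ \ (j\le s),\qquad R_j=|\bar u_j|\ \ (j>s).$$

The norm bounds give $\|\bar x\|=O(m^3)$, $\|u^0\|=O(m^{7/2})$ and $\lambda=O(m^6)$. So all the parameters lie in $[1,m^7]$ for large $m$.

Problems $P$ and $P^\#$ are the max-min and min-max problems for

$$\Phi(x,u)=(c,x)+(u,b-Ax)$$

on the two boxes. By construction, $(\bar x,\bar u)$ is a saddle point. Every solution $x$ of $P$ forms a saddle point with $\bar u$. This forces $x_i=0$ for $i\notin J$ and, since $|\bar u_j|<R_j$, also $(a_j,x)=b_j$ for $j\le s$. Hence $x=\bar x$. Likewise, every solution $u$ of $P^\#$ has $u_j=\bar u_j$ for $j>s$ and, since $0<\bar x_i<r_i$, also $(h_i,u)=c_i$ for $i\in J$. Hence $u=\bar u$.

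The lexicographic minimizer $\bar x$ over the orthant lies in the box, so $\operatorname{Arg}P_{lex}=\{\bar x\}$. All the residuals $\varphi_i$ vanish at $\bar u$. Therefore $P^\#_{lex}$ minimizes $(b,u)$ over the points of the box with zero residuals. On that set $(b,u)$ equals the objective of $P^\#$, so $\operatorname{Arg}P^\#_{lex}=\{\bar u\}$. Thus $(r,R)\in W$. ∎

R e m a r k. By Lemma 2, the lower bound in (a) remains valid when any box $r>0$ is fixed and only $b$ varies. The argument in (b) shows that the system $Ax=b$, $x\ge0$ is inconsistent with probability $1-2^{-m}$, so these random problems are indeed improper.

## 5. CONCLUSIONS

Symmetric lexicographic duality in the linear case is governed by a single optimal partition. For integer data, its parameters need exceed the minors by no more than the number of criteria. The universal weights from which it was originally derived are much more expensive. For $m$ ranked equations with entries $0,\pm1$ and at most $3m$ variables, a single such weight may need of the order of $m^2\ln m$ digits, more than the entire input. For square Gaussian systems it typically needs of the order of $m^2$ digits, while parameters of polynomial magnitude realize the duality. We have not optimized the exponent $7$ in Theorem 3, nor determined the Gaussian growth rate when $b$ is fixed and only $r$ varies.
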